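# Limits of Nesting Importance Sampling on Dense Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Nesting importance sampling (NIS) estimates the permanent by choosing rows in proportion to an upper bound for the remaining submatrix. We determine how much a different bound could help on dense matrices. Suppose that the doubly stochastic scaling of an $n\times n$ matrix has entries $O(1/n)$ and singular values $1=\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_2$ bounded away from $1$. Consider any sequential sampler whose row weights do not depend on its earlier choices. For almost all column orders, its sample mean needs $n^{\beta-o(1)}$ samples, where $\beta=\frac12\sum_{k\ge2}\lambda_k^4$. NIS attains this exponent with both the extended Huber bound and the naive bound. In the same setting, we find the smallest possible exponent of every moment of the importance weights, including the critical ratio, and show that the extended Huber bound attains all of them. Finally, we construct dense binary matrices on which, for almost all orders, no such sampler beats rejection sampling at fixed accuracy by more than an arbitrarily small power of $n$.

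## 1. Introduction

Sequential importance sampling (SIS) estimates the permanent of a nonnegative matrix $A$ by matching the columns to rows one at a time and reweighting the result. Its efficiency depends on the rule for choosing the next row.

Harviainen & Koivisto (2024) derive this rule from a *nesting* upper bound $U$ for the permanent. The resulting method, *nesting importance sampling* (NIS), has importance weights $Y\le U(A)$. A stopping rule then gives relative error $\epsilon$ with probability $1-\delta$ after

$$O\left(\left(\frac{\mathbb E[Y^2]}{\mathbb E[Y]^2}\,\epsilon^{-2}+\frac{U(A)}{\operatorname{per}A}\,\epsilon^{-1}\right)\log\delta^{-1}\right)\tag{1}$$

samples on average. They bound the *critical ratio* $\mathbb E[Y^2]/\mathbb E[Y]^2$ by $U(A)/\operatorname{per}A$, which is also the cost of one accepted draw in rejection sampling. They note that the true ratio may be much smaller, and that even the naive row-sum bound converges quickly in experiments.

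We ask how many samples the method really needs, and whether another bound could need fewer. Every product bound gives a proposal that we call *static*: the weights of the rows at each step are fixed in advance, and earlier choices only decide which rows are still available. We prove a lower bound for all static proposals, even those whose weights are tuned to the matrix and the column order with unlimited computation.

Our setting consists of matrices whose doubly stochastic scaling has entries $O(1/n)$ and a spectral gap. For each such matrix and almost all column orders, we show the following.

- The smallest critical ratio of a static proposal is $n^{\chi+o(1)}$, where
$$\chi=\frac14\sum_{k\ge2}\left(1+2\lambda_k^2-\sqrt{1+4\lambda_k^2(1-\lambda_k^2)}\right).$$
NIS with the extended Huber bound attains it. An analogous statement holds for every fixed moment of order greater than one.
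- The smallest number of samples at which the sample mean of a static proposal becomes accurate is $n^{\beta+o(1)}$, where $\beta=\frac12\sum_{k\ge2}\lambda_k^4$. NIS attains it with the extended Huber bound and with the naive bound.

For comparison, on regular binary matrices in this setting, both (1) and rejection sampling with the extended Huber bound have exponent $\alpha=\frac12\sum_{k\ge2}\lambda_k^2$ at fixed accuracy. Stopping earlier therefore replaces the squares by fourth powers, and no change of bound lowers the exponent further. We give examples in which $\beta$ is nearly zero and examples in which it is nearly $\alpha$.

The obstruction is a random imbalance between the unused rows and the unused columns. A static proposal cannot respond to it strongly enough. We measure the loss by adding the missing response to an arbitrary static proposal and using the fact that the result is still a probability distribution.

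## 2. Static Proposals

We first fix the class of matrices and the exponents. We then define static proposals and collect what we need about nesting bounds.

### 2.1. Balanced Matrices

Call an $n\times n$ matrix $A=(a_{ij})$ *$K$-balanced* if $0\le a_{ij}\le K$ and all row and column sums equal $n$. Let $1=\lambda_1\ge\dots\ge\lambda_n$ be the singular values of $A/n$. Our lower bounds also assume $\lambda_2\le\lambda$ for a constant $\lambda<1$.

After scaling, these assumptions cover positive matrices whose entries lie within a fixed ratio of each other. They also cover regular binary matrices of fixed density $\gamma>1/2$, for which $\sum_{k\ge1}\lambda_k^2=1/\gamma<2$.

Put $f(\kappa)=(\sqrt{1+4\kappa}-1)/4$ and, for $s\ge0$,

$$\alpha=\tfrac12\sum_{k\ge2}\lambda_k^2,\quad \beta=\tfrac12\sum_{k\ge2}\lambda_k^4,\quad \rho(s)=\sum_{k\ge2}f\big(s\lambda_k^2(1-\lambda_k^2)\big),\quad \chi(s)=s\alpha-\rho(s).$$

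We have $\alpha\le K/2$. Rationalizing gives

$$\chi(s)=\sum_{k\ge2}\frac{s(1+s)\lambda_k^4}{1+2s\lambda_k^2+\sqrt{1+4s\lambda_k^2(1-\lambda_k^2)}}.$$

Each denominator lies between $2$ and $2+2s$, so $s\beta\le\chi(s)\le s(1+s)\beta$.

Throughout, $A$ is $K$-balanced and $n\to\infty$, while $K$, $\lambda$, $s$ and a parameter $\eta\in(0,1/3)$ stay fixed. All estimates are uniform in $A$ and in the proposal. *Almost all* means all but an $o(1)$ fraction. A probability is *negligible in $m$* if it is $O(m^{-L})$ for every fixed $L$, and *negligible* means negligible in $n$. We write $P(F)$ for the mean of a function $F$ under a distribution $P$.

### 2.2. Proposals

The target distribution on permutations is $\pi(\sigma)=\prod_j a_{\sigma(j)j}/\operatorname{per}A$. Columns are processed in the order $j_n,j_{n-1},\dots,j_1$. Thus the columns $S_m=\{j_1,\dots,j_m\}$ remain at *step $m$*.

At step $m$, a *proposal* $q$ draws the row $\sigma(j_m)$ from a distribution $q_m$ on the unused rows. A dead end gives weight zero. We require $q(\sigma)>0$ whenever $\pi(\sigma)>0$. The importance weight is $Y=Z_q\operatorname{per}A$, where $Z_q=\pi(\sigma)/q(\sigma)$. Then $\mathbb E_q[Z_q^{1+s}]=\mathbb E_\pi[Z_q^s]$, and $s=1$ gives the critical ratio.

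**Definition 2.1.** A proposal is *$\eta$-static* if for every $m\in[n^\eta,n^{1-\eta}]$ there is a function $g_m\colon[n]\to(0,\infty)$, independent of the earlier choices, such that $q_m(i)\propto a_{ij_m}g_m(i)$ on the unused rows. The functions $g_m$ may depend on $A$ and on the whole column order. The other steps are unrestricted.

A product bound with row bound $u$ gives $g_m(i)=1/u(\text{row $i$ restricted to }S_{m-1})$. For almost all orders, none of these restricted rows is zero when $m\ge n^\eta$. The definition therefore covers every $u$ that is positive on nonzero vectors, whether or not it is nesting.

Rescaling the rows and columns beforehand leaves $\pi$ unchanged and only alters $g_m$. Deep bounds (Harviainen et al., 2021) of depth less than $n-n^{1-\eta}$ alter only unrestricted steps.

By Markov's inequality, every proposal $q$ and every distribution $\nu$ on permutations satisfy

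$$\nu\{\sigma:q(\sigma)>t\,\nu(\sigma)\}\le1/t.\tag{2}$$

### 2.3. Nesting Bounds

The naive bound $U_{\mathrm N}$ is the product of the row sums. The extended Huber bound $U_{\mathrm E}$ uses the sequence $h(0)=0$, $h(1)=\mathrm e$ and

$$h(k)=h(k-1)+1+\frac1{2h(k-1)}+\frac3{5h(k-1)^2}.$$

A row with sum $r$ and sorted entries $a_1^*\ge a_2^*\ge\cdots$ contributes the factor $(r+z)/\mathrm e$, where

$$z=\sum_kc_ka_k^*,\qquad c_k=h(k)-h(k-1)-1.$$

The $c_k$ are positive, decreasing and $O(1/k)$. Hence the *excess* $z$ is $O(\log m)$ for a row of $m$ bounded entries. Deleting the $k$th largest entry lowers $z$ by an amount between $0$ and $c_ka_k^*$. These amounts sum to at most $z$.

We use two published facts.

- For every nonnegative square matrix, both $U_{\mathrm N}$ and $U_{\mathrm E}$ bound the permanent and the weights of the corresponding NIS scheme (Harviainen & Koivisto, 2023; 2024, Lemma 2.2 and Section 3.2).
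- A balanced matrix has $\operatorname{per}A\ge n!$ (Egorychev, 1981; Falikman, 1981).

Let $p$ denote the NIS proposal with $U_{\mathrm E}$. These facts give $Z_p\le U_{\mathrm E}(A)/n!\le n^{O(1)}$.

## 3. The Imbalance of the Unused Rows

We draw $\sigma\sim\pi$ and, independently, a uniformly random column order. After two concentration lemmas, we define the imbalance and compute the Laplace transform of its squared norm.

### 3.1. Concentration

Let $P_j$ be the distribution on rows with probabilities $a_{ij}/n$.

**Lemma 3.1.** *Let $J$ be a set of $m$ columns, $F\colon[n]^2\to[-1,1]$ and $0\le t\le1$. Then*

$$\pi\Big(\Big|\sum_{j\in J}\big(F(\sigma(j),j)-P_j(F(\cdot,j))\big)\Big|>tm\Big)\le n^{O(1)}\mathrm e^{-mt^2/2}.$$

*Proof.* Multiply $a_{ij}$ by $\mathrm e^{\pm tF(i,j)}$ for $j\in J$, apply $U_{\mathrm E}$ to the transpose, and divide by $\operatorname{per}A\ge(n/\mathrm e)^n$. The new column sums are $\Theta(n)$ and their excesses are $O(\log n)$. Therefore

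$$\mathbb E_\pi\prod_{j\in J}\mathrm e^{\pm tF(\sigma(j),j)}\le n^{O(1)}\prod_{j\in J}P_j\big(\mathrm e^{\pm tF(\cdot,j)}\big).$$

Hoeffding's lemma and Markov's inequality finish the proof. □

Put $d=d_m=m^{-0.45}$. Note that $(\log m)/m=O(d^2)$ and $\sum_md_m^3<\infty$. Write $\operatorname{av}_k$ for the average over $k\in S_m$. A function is *centered* in a variable if its average over $[n]$ in that variable is identically zero.

**Lemma 3.2.** *Fix $r$. Let $F(k_0,\dots,k_r)\in[-1,1]$ be centered in $t\ge1$ of the variables $k_1,\dots,k_r$. Except with probability negligible in $m$,*

$$\max_{k_0\in S_m}\big|\operatorname{av}_{k_1,\dots,k_r}F\big|\le d^t.$$

*Proof.* First include the elements in $S_m$ independently with probability $m/n$, with indicators $\xi_k$. In the sum $\sum\xi_{k_1}\cdots\xi_{k_r}F$, we may replace $\xi$ by $\xi-m/n$ in each centered position. Raise the sum to an even power $2L$, multiply by $\xi_{k_0}$, sum over $k_0$, and take expectations.

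The terms with $b$ distinct indices contribute $O(m^b)$. A term vanishes if the index of a centered position occurs only once, so $b\le1+2L(r-t)+Lt$. By Markov's inequality, the failure probability is $O(m^{1-0.1Lt})$. Conditioning on $|S_m|=m$ costs a factor $O(\sqrt m)$, and $L$ is arbitrary. □

For fixed $\sigma$, we use the lemma through two rules. Both hold uniformly in one further variable that ranges over $S_m$.

- **(R1)** The average of a bounded function centered in $t$ variables is $O(d^t)$.
- **(R2)** In such an average, with $t\ge0$, another variable may be averaged over $[n]$ instead of $S_m$, at a cost of $O(d^{t+1})$.

The second rule holds because the difference is centered in $t+1$ variables. Each proof uses boundedly many instances of the rules per step. We call $S_m$ *good* if they all hold. For any $m_0$, all $S_m$ with $m\ge m_0$ are good except with probability negligible in $m_0$.

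Given $\sigma$ and $j_n,\dots,j_{m+1}$, the column $j_m$ is uniform on $S_m$. Since $\sum_{m>m_0}d_m^4=O(m_0^{-0.8})$, Azuma's inequality gives a third rule.

- **(R3)** Suppose that $D(S_m,j)=O(d^2)$ for all $j\in S_m$ whenever $S_m$ is good. In a sum over an interval of steps $m>m_0$, we may replace $D(S_m,j_m)$ by $\operatorname{av}_jD(S_m,j)$ at a total cost of $O(1)$, except with probability negligible in $m_0$.

### 3.2. The Imbalance

Equip $\mathbb R^n$ with the inner product $\langle x,y\rangle=\frac1n\sum_jx(j)y(j)$, and let $x\otimes x$ be the operator $y\mapsto\langle x,y\rangle x$. Define

$$w_i=(a_{ij}-1)_{j\in[n]},\qquad \mu_j=\frac1n\sum_ia_{ij}w_i,\qquad v_k=w_{\sigma(k)}-\mu_k.$$

These vectors have bounded entries and are orthogonal to the constants, and $\sum_kv_k=0$.

On the orthogonal complement of the constants, let $\Lambda=A^{\mathsf T}A/n^2$ and $\Gamma=\Lambda-\Lambda^2$. Direct computation gives $\frac1n\sum_iw_i\otimes w_i=\Lambda$, $\mu_j(k)=\mu_k(j)$ and $\langle\mu_j,y\rangle=(\Lambda y)(j)$. Consequently,

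$$\frac1n\sum_ja_{ij}(w_i-\mu_j)=(I-\Lambda)w_i,\qquad \frac1{n^2}\sum_{i,j}a_{ij}(w_i-\mu_j)\otimes(w_i-\mu_j)=\Gamma.\tag{3}$$

Also $\operatorname{tr}\Gamma=2\alpha-2\beta$ and $\operatorname{tr}f(s\Gamma)=\rho(s)$.

The *imbalance* at step $m$ is

$$x=x_m=\operatorname{av}_kv_k=\frac1m\Big(\sum_{i\text{ unused}}w_i-\sum_{j\in S_m}\mu_j\Big).$$

The second expression shows that a sampler knows $x_m$ when it reaches step $m$.

Put $M_{kj}=a_{\sigma(k)j}$ and $b_k=\operatorname{av}_jM_{kj}-1$. On good sets, (R1) shows that $\|x\|$, $b_k$ and $x(j)$ are $O(d)$ for all $k,j\in S_m$. By (R2),

$$\operatorname{av}_kM_{kj}b_k=\operatorname{av}_{k,j'}M_{kj}(M_{kj'}-1)=\operatorname{av}_{j'}\mu_{j'}(j)+O(d^2).$$

Hence, for all $j\in S_m$,

$$\operatorname{av}_kM_{kj}(1-b_k)=1+x(j)+O(d^2).\tag{4}$$

Finally, let $j=j_m$, so that $x_{m-1}=(mx-v_j)/(m-1)$. For every bounded symmetric operator $B$, on good sets,

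$$m\langle x,Bx\rangle-(m-1)\langle x_{m-1},Bx_{m-1}\rangle=2\langle v_j,Bx\rangle-\langle x,Bx\rangle-\frac{\langle v_j,Bv_j\rangle}m+O(d^3).\tag{5}$$

### 3.3. Its Laplace Transform

Unless stated otherwise, let $m_0=\lceil n^\eta\rceil$ and $T=\ln(n/m_0)$. Collect the imbalances into $X=(x_m)_{m_0<m\le n}$, so that $\|X\|^2=\sum_{m>m_0}\|x_m\|^2$. The next lemma concerns arbitrary vectors, and only the order is random.

**Lemma 3.3.** *There are functions $f_n(\kappa)=f(\kappa)T+O(\kappa)$, for bounded $\kappa\ge0$, with the following property. Let $v_1,\dots,v_n$ be vectors of bounded norm and sum zero in a Euclidean space, and put $\hat\Gamma=\frac1n\sum_kv_k\otimes v_k$. If $\Gamma$ is positive semidefinite and $\|\hat\Gamma-\Gamma\|+|\operatorname{tr}(\hat\Gamma-\Gamma)|=O(d_n)$, then*

$$\mathbb E\,\mathrm e^{-\|X\|^2/2}=(1+o(1))\,\mathrm e^{-\operatorname{tr}f_n(\Gamma)}.$$

*Proof.* Define scalar functions by $B_{m_0}(\kappa)=0$ and

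$$B_m=B_{m-1}+\frac{1-B_{m-1}-\kappa B_{m-1}^2}m.$$

The positive fixed point is $B_*=2/(1+\sqrt{1+4\kappa})$. Each step multiplies the distance to it by $1-(1+\kappa B_*+\kappa B_{m-1})/m$. For large $n$, it follows that $0\le B_m\le B_*$ and $B_*-B_m\le m_0/m$. As $\kappa B_*/2=f(\kappa)$, the function

$$f_n(\kappa)=\sum_{m=m_0+1}^n\frac{\kappa B_{m-1}(\kappa)}{2m}$$

has the stated form.

Induction also gives $0\le B_m(0)-B_m(\kappa)\le\kappa$. Thus $B=B_{m-1}(\Gamma)$ is a bounded multiple of the identity plus an operator of bounded trace norm. This implies $\operatorname{tr}B(\hat\Gamma-\Gamma)=O(d_n)$.

Let $\Phi_m=m\langle x_m,B_m(\Gamma)x_m\rangle\ge0$ and $E_m=\frac12(\Phi_m-\Phi_{m-1}-\|x_m\|^2)$. Since $\Phi_n=\Phi_{m_0}=0$, the $E_m$ sum to $-\|X\|^2/2$. On good sets, (5) and the recurrence give

$$E_m=\langle v_j-x,Bx\rangle-\tfrac12\langle Bx,\Gamma Bx\rangle-\frac{\langle v_j,Bv_j\rangle}{2m}+O(d^3),\qquad j=j_m.$$

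The first term is $O(d)$ and has average zero over $j\in S_m$. By (R2), the average of its square is $\langle Bx,\Gamma Bx\rangle+O(d^3)$, and $\operatorname{av}_j\langle v_j,Bv_j\rangle=\operatorname{tr}B\Gamma+O(d)$. Hence

$$\operatorname{av}_j\mathrm e^{E_m}=\exp\Big(-\frac{\operatorname{tr}B\Gamma}{2m}+O(d^3)\Big).$$

From the first set that is not good onward, replace $E_m$ by $-\operatorname{tr}(B\Gamma)/(2m)$. The modified product $\prod_m\mathrm e^{E_m}$ has expectation $\exp(-\operatorname{tr}f_n(\Gamma)+o(1))\ge n^{-O(1)}$. The original and modified products are both at most $1$, because $\Phi_m\ge0$, and they differ with negligible probability. □

We return to the vectors of Section 3.2. For $s\ge0$ and a fixed order, define

$$W=\mathbb E_\pi\,\mathrm e^{-s\|X\|^2/2},\qquad \nu(\sigma)=\pi(\sigma)\,\mathrm e^{-s\|X\|^2/2}/W.$$

Part (c) of the next lemma says that the imbalance cannot be predicted from the order.

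**Lemma 3.4.** *The mean of $W$ over the orders is $\Theta(\mathrm e^{-\rho(s)T})$. For almost all orders:*

*(a) $W=\Theta(\mathrm e^{-\rho(s)T})$.*

*(b) With $\nu$-probability $1-o(1)$, we have $\|X\|^2=O(\log n)$, and for $s=0$ we have $\|X\|^2=(2\alpha-2\beta+o(1))T$.*

*(c) Uniformly over fixed vectors $y$ with $\|y\|^2=O(\log n)$, we have $\langle y,X\rangle=o(\log n)$ with $\nu$-probability $1-o(1)$.*

*Proof.* Let $\sigma'\sim\pi$ be independent of $\sigma$, and define $v_k'$ and $X'$ from it using the same order. Apply Lemma 3.1 and (3) to every pair $j,j'$. Except with negligible probability, $\frac1n\sum_kv_k(j)v_k(j')$ is within $O(d_n)$ of the kernel of $\Gamma$. Conditioning on $\sigma'$ gives $\frac1n\sum_kv_k(j)v_k'(j')=O(d_n)$ in the same way. In our normalization, such entrywise bounds control both the operator norm and the trace.

For constants $c,c'\ge0$, we can therefore apply Lemma 3.3 to the vectors $\sqrt c\,v_k$ and to the pairs $\big(\sqrt{c/2}\,(v_k+v_k'),\sqrt{c'/2}\,(v_k-v_k')\big)$. With expectations over the order as well,

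$$\mathbb E\,\mathrm e^{-c\|X\|^2/2}\sim\mathrm e^{-\operatorname{tr}f_n(c\Gamma)},\qquad \mathbb E\,\mathrm e^{-c\|X+X'\|^2/4-c'\|X-X'\|^2/4}\sim\mathrm e^{-\operatorname{tr}f_n(c\Gamma)-\operatorname{tr}f_n(c'\Gamma)}.\tag{6}$$

Here $\operatorname{tr}f_n(c\Gamma)=\rho(c)T+O(1)$. Taking $c=c'=s$ gives the mean of $W$ and shows that $\mathbb E[W^2]\sim\mathbb E[W]^2$. Chebyshev's inequality proves (a).

We next prove (b), together with the claim that $\langle X,X'\rangle=o(\log n)$ with $(\nu\times\nu)$-probability $1-o(1)$.

Suppose that $s>0$. Then (b) follows from $\nu(\|X\|^2>C\ln n)\le n^{-sC/2}/W$. Take $c=s\pm t$ and $c'=s\mp t$ in (6). Since $\rho''$ is bounded, for each fixed $\zeta>0$,

$$\mathbb E\big[W^2\,(\nu\times\nu)(|\langle X,X'\rangle|>\zeta T)\big]\le O\big(\mathrm e^{(-t\zeta+O(t^2))T}\big)\,\mathbb E[W]^2.$$

A small $t>0$ proves the claim for almost all orders.

Suppose that $s=0$, and let $V$ be any of $\|X\|^2$ and $\|X\pm X'\|^2/2$. The variance formula for sampling without replacement gives $\mathbb EV\le(\operatorname{tr}\Gamma+o(1))T$. As $\rho(c)=c\operatorname{tr}\Gamma/2-O(c^2)$, equation (6) with small $c$ shows that $V<(\operatorname{tr}\Gamma-\zeta)T$ has probability $o(1)$ for each $\zeta>0$. Together, these imply $V/T-\operatorname{tr}\Gamma\to0$ in probability. This proves (b), and the claim follows by polarization.

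For (c), let $\mathbf 1$ and $\mathbf 1'$ indicate the event $\|\cdot\|^2=O(\log n)$ of (b) for $X$ and $X'$. By Cauchy–Schwarz,

$$\mathbb E_\nu\big[\mathbf 1|\langle y,X\rangle|\big]=\big\langle y,\mathbb E_\nu[\mathbf 1\operatorname{sgn}(\langle y,X\rangle)X]\big\rangle\le\|y\|\,\mathbb E_{\nu\times\nu}\big[\mathbf 1\mathbf 1'|\langle X,X'\rangle|\big]^{1/2}=o(\log n).$$

Markov's inequality completes the proof. □

## 4. Guarantees for Nesting Importance Sampling

We now bound the weights of NIS in terms of the imbalance. This section does not need a spectral gap.

**Lemma 4.1.** *There is a constant $C=C(K)$ with the following property. Fix $\sigma$ with $\pi(\sigma)>0$ and any integer $m_0\in[2,n]$. Except with probability negligible in $m_0$ over the order, the weight of $\sigma$ under NIS with $U_{\mathrm E}$ satisfies*

$$Y\le n!\,n^\alpha m_0^C\exp\Big(-\frac12\sum_{m>m_0}\|x_m\|^2\Big).$$

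*With $U_{\mathrm N}$, the same holds with an extra factor $\mathrm e^{m_0}$.*

*Proof.* We may assume that $m_0$ is large and that all $S_m$ with $m\ge m_0$ are good. Consider a step $m>m_0$ with $j=j_m$. Let $r_k$ and $z_k$ be the sum and excess of row $\sigma(k)$ on $S_m$, and let $r_k'$ and $z_k'$ be those on $S_{m-1}$. For the naive bound, set all excesses to zero. Put

$$N_m=\prod_{k\in S_m}r_k,\qquad y_k=M_{kj}/r_k',\qquad \varepsilon_k=z_k'/r_k'.$$

Let $Y_m$ be the factor that step $m$ contributes to $Y$, namely the chosen entry divided by its probability. Then

$$\frac{Y_mN_{m-1}}{N_m}=(1+\varepsilon_j)\Big(\sum_{k\in S_m}\frac{y_k}{1+\varepsilon_k}\Big)\prod_{k\in S_m}\frac1{1+y_k}.$$

We have $r_k'=m(1+b_k)+O(1)$ and $\varepsilon_k=O(d^2)$. By (4), $\sum_ky_k=1+x(j)+O(d^2)$. Taylor expansion gives

$$\ln\frac{Y_mN_{m-1}}{N_m}=-1-\frac{x(j)^2}2+\frac{\operatorname{av}_kM_{kj}^2}{2m}+\frac{z_j'-\operatorname{av}_kM_{kj}z_k'}m+O(d^3).$$

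All terms after $-1$ are $O(d^2)$, so (R3) lets us average over $j$. By (R2),

$$\operatorname{av}_jx(j)^2=\|x\|^2+O(d^3),\qquad \operatorname{av}_{j,k}M_{kj}^2=1+2\alpha+O(d).$$

The deletion property of the excess gives

$$\operatorname{av}_jz_j'\le\operatorname{av}_kz_k,\qquad \operatorname{av}_{j,k}M_{kj}z_k'\ge\operatorname{av}_kz_k(1+b_k-K/m).$$

The term containing the excesses thus has average at most $O(d\log m/m)=O(d^3)$.

Sum over $m>m_0$, and use $N_n=n^n$ and $n^{n+1/2}\mathrm e^{-n}\le n!$. We obtain

$$\prod_{m>m_0}Y_m\le O(1)\,n!\,n^\alpha\,\frac{\mathrm e^{m_0}}{N_{m_0}}\exp\Big(-\frac12\sum_{m>m_0}\|x_m\|^2\Big).$$

The remaining steps contribute at most the nesting bound of the remaining submatrix. This is $N_{m_0}$ for $U_{\mathrm N}$, and at most $N_{m_0}\mathrm e^{-m_0}m_0^{O(1)}$ for $U_{\mathrm E}$. □

**Theorem 4.2.** *Fix $K$, $s>0$ and $\zeta>0$, and let $A$ be $K$-balanced with $n$ large.*

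*(a) NIS with $U_{\mathrm E}$ satisfies $\mathbb E_p[Z_p^{1+s}]\le n^{\chi(s)+\zeta}$, both on average over the orders and for almost all orders.*

*(b) For almost all orders, NIS with either $U_{\mathrm E}$ or $U_{\mathrm N}$ satisfies $Y\le n!\,n^{\beta+\zeta}\le n^{\beta+\zeta}\operatorname{per}A$ with $\pi$-probability $1-o(1)$.*

*Proof.* Apply Lemma 4.1 with $m_0=\lceil n^\eta\rceil$. Its exceptional event contributes $o(1)$ to $\mathbb E_\pi[Z_p^s]$ on average, since $Z_p\le n^{O(1)}$. By Lemma 3.4, the rest contributes

$$O\big(n^{s\alpha+sC\eta}\,\mathbb E[W]\big)=O\big(n^{\chi(s)+(sC+\rho(s))\eta}\big).$$

A small $\eta$ and Markov's inequality give (a).

For (b), apply Lemma 4.1 with $\lceil\ln\ln n\rceil$ in place of $m_0$. With probability $1-o(1)$, this gives $Y\le n!\,n^{\alpha+o(1)}\mathrm e^{-\|X\|^2/2}$ for either bound. Now use Lemma 3.4(b) with $s=0$ and small $\eta$. □

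## 5. A Lower Bound for All Static Proposals

Assume from now on that $\lambda_2\le\lambda<1$. We construct a correction that responds to the imbalance and compute its effect on $p$. We then show that it has essentially the same effect on every static proposal that is not already poor.

### 5.1. The Correction

For $s\ge0$, define

$$G=(I-\Lambda)^{-1}+2s\big(I+\sqrt{I+4s\Gamma}\big)^{-1},\qquad \psi_m(i)=\langle w_i,Gx_m\rangle.$$

The spectral gap makes $G$ bounded. Its second summand $B$ solves $B+\Gamma B^2=sI$ and has $\operatorname{tr}B\Gamma=2\rho(s)$. It follows that

$$\Gamma G^2+(I-2\Lambda)G=(1+s)I,\qquad \operatorname{tr}G\Gamma=2\alpha+2\rho(s).\tag{7}$$

**Lemma 5.1.** *Except with negligible probability over $\sigma\sim\pi$ and the order, all $m_0<m_1<m_2\le n$ satisfy*

$$\sum_{m=m_1+1}^{m_2}\Big(\psi_m(\sigma(j_m))-\ln p_m(\mathrm e^{\psi_m})\Big)\ge(\alpha+\rho(s))\ln\frac{m_2}{m_1}-\frac{1+s}2\|X\|^2-O\big(1+m_1\|x_{m_1}\|^2\big).$$

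*Proof.* Let $S_m$ be good and $j=j_m$. The row bound of row $\sigma(k)$ on $S_{m-1}$ is $m(1+b_k+O(d^2))/\mathrm e$. By (4),

$$p_m(\sigma(k))=\frac{M_{kj}}m\big(1-b_k-x(j)+O(d^2)\big).\tag{8}$$

Put

$$\varphi_{kj}=\langle w_{\sigma(k)}-\mu_j,Gx\rangle=\operatorname{av}_{k'}\langle w_{\sigma(k)}-\mu_j,Gv_{k'}\rangle=O(d).$$

The summand in the lemma equals $\langle v_j,Gx\rangle-D$, where $D=\ln\sum_kp_m(\sigma(k))\mathrm e^{\varphi_{kj}}$.

The quantity $\operatorname{av}_kM_{kj}\varphi_{kj}$ is the average of a function centered in $k$ and $k'$, so it is $O(d^2)$. Hence (8) gives

$$D=\operatorname{av}_kM_{kj}\big(\varphi_{kj}-b_k\varphi_{kj}+\tfrac12\varphi_{kj}^2\big)+O(d^3)=O(d^2).$$

When $b_k$ and $x$ are written as averages, each of the three terms is centered in two variables other than $j$. Use (R2) to average $j$ over $[n]$, and do the same for $k$ in the last two terms. By (3), up to errors $O(d^3)$,

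$$\begin{aligned}
\operatorname{av}_{j,k}M_{kj}\varphi_{kj}&=\langle(I-\Lambda)\operatorname{av}_kw_{\sigma(k)},Gx\rangle,\\
\operatorname{av}_{j,k}M_{kj}b_k\varphi_{kj}&=\langle(I-\Lambda)\operatorname{av}_k\mu_k,Gx\rangle,\\
\operatorname{av}_{j,k}M_{kj}\varphi_{kj}^2&=\langle Gx,\Gamma Gx\rangle.
\end{aligned}$$

The second line uses $\frac1n\sum_i(a_{ij'}-1)w_i=\mu_{j'}$. Therefore

$$\operatorname{av}_jD=\big\langle x,\big((I-\Lambda)G+\tfrac12\Gamma G^2\big)x\big\rangle+O(d^3).$$

Next, put $Q_m=m\langle x_m,Gx_m\rangle\ge0$. By (5),

$$\langle v_j,Gx\rangle=\tfrac12(Q_m-Q_{m-1})+\tfrac12\langle x,Gx\rangle+\frac{\langle v_j,Gv_j\rangle}{2m}+O(d^3).$$

Rule (R2), Lemma 3.1 and (3) give $\operatorname{av}_j\langle v_j,Gv_j\rangle=\operatorname{tr}G\Gamma+O(d)$.

Apply (R3) to $D$ and to $\langle v_j,Gv_j\rangle/m$, with a union bound over the intervals. By (7), the sum in the lemma equals

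$$\tfrac12(Q_{m_2}-Q_{m_1})+\sum_{m=m_1+1}^{m_2}\Big(\frac{\alpha+\rho(s)}m-\frac{1+s}2\|x_m\|^2\Big)+O(1),$$

which implies the claim. □

### 5.2. Arbitrary Static Weights

Call an order *typical* if it has three properties:

1. The conclusions of Lemma 3.4 hold.
2. Given the order, there is negligible $\pi$-probability that Lemma 5.1 fails or that some $S_m$ with $m>m_0$ is not good.
3. For all rows $i$ and all $m>m_0$, we have $\operatorname{av}_ja_{ij}=1+O(d_m)$.

Almost all orders are typical, by Markov's inequality for the second property and Lemma 3.2 for the third. Typicality does not depend on the proposal under study. For a typical order we have $\nu\le n^{O(1)}\pi$, so negligible events remain negligible under $\nu$.

**Lemma 5.2.** *Fix a typical order, an $\eta$-static proposal $q$, and $m_0<m_1<m_2\le n^{1-\eta}$. With $\nu$-probability $1-o(1)$, either $Z_q>n^\alpha$ or*

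$$\sum_{m=m_1+1}^{m_2}\ln\frac{q_m(\mathrm e^{\psi_m})}{p_m(\mathrm e^{\psi_m})}\le o(\log n).$$

*Proof.* We work on the event $Z_q\le n^\alpha$ and discard events of $\nu$-probability $o(1)$.

*Step 1: $q$ is close to $p$ along $\sigma$.* Let $C_m=\sum_i\sqrt{p_m(i)q_m(i)}\le1$ and $H_m^2=2-2C_m$. Apply (2) with $t=n$ to the proposal whose steps are $\sqrt{p_mq_m}/C_m$. This gives

$$\frac{\sqrt{p(\sigma)q(\sigma)}}{\prod_mC_m}\le n\,\nu(\sigma)\le n^{O(1)}\pi(\sigma).$$

Both $Z_p$ and $Z_q$ are at most $n^{O(1)}$, so

$$\sum_mH_m^2\le-2\sum_m\ln C_m=O(\log n).\tag{9}$$

*Step 2: averages under $p_m$.* Fix $m\in(m_1,m_2]$, and write $j=j_m$, $H=H_m$ and $\psi=\psi_m$. Let $F$ be a function on the rows that does not depend on $\sigma$. By (8),

$$p_m(F)=\operatorname{av}_ka_{\sigma(k)j}F(\sigma(k))+O(d\|F\|_\infty).$$

By Lemma 3.1, the average is within $O(d\|F\|_\infty)$ of $\frac1n\sum_i(\operatorname{av}_ka_{ik})a_{ij}F(i)$, except with negligible probability. The third property of typical orders now gives

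$$p_m(F)=P_j(F)+O(d\|F\|_\infty).\tag{10}$$

We use (10) for only polynomially many functions, so we may assume it for all of them.

*Step 3: linearization.* Both $p$ and $q$ are static at step $m$. Hence $q_m(i)=p_m(i)(c\,\omega(i))^2$, where the positive function $\omega$ does not depend on $\sigma$, although the scalar $c>0$ may. Scale $\omega$ to have median $1$ under $P_j$. Let $\theta$ be $\omega-1$ clipped to $[-\tau,\tau]$, where $\tau=m^{-1/3}$. We claim that

$$p_m(\theta^2)=O(H^2),\qquad \ln\frac{q_m(\mathrm e^\psi)}{p_m(\mathrm e^\psi)}\le2\operatorname{Cov}_{p_m}(\theta,\psi)+O\Big(d^3+\frac{dH^2}\tau\Big).\tag{11}$$

Since $\|\psi\|_\infty=O(d)$, this is trivial if $H^2>1/12$. Otherwise, put $\xi=c\,\omega-1$, so that $p_m(\xi^2)=H^2$. By (10), each of the sets $\{\omega\ge1\}$ and $\{\omega\le1\}$ has $p_m$-probability at least $1/3$. On one of them $|\xi|\ge|c-1|$. Thus $(c-1)^2\le3H^2\le1/4$, and $p_m((\omega-1)^2)=O(H^2)$. This proves the first part of (11).

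For the second part, let $\tilde\psi=\mathrm e^\psi/p_m(\mathrm e^\psi)-1$. It has $p_m$-mean zero and equals $\psi-p_m(\psi)+O(d^2)$. The logarithm in (11) is at most

$$q_m(\tilde\psi)=p_m\big((2\xi+\xi^2)\tilde\psi\big)=2c\operatorname{Cov}_{p_m}(\omega,\psi)+O(d^2H+dH^2).$$

Here $d^2H\le d^3+dH^2$. Replacing $c$ by $1$ costs $O(dH^2)$. Replacing $\omega$ by $\theta$ costs $O(dH^2/\tau)$, because $|\omega-1-\theta|\le(\omega-1)^2/\tau$. This proves (11).

*Step 4: summation.* Define $y_m=2G\operatorname{Cov}_{i\sim P_j}(\theta(i),w_i)$. This vector does not depend on $\sigma$. Apply (10) to $\theta$, to $\theta^2$, and to each coordinate of $w_i$ and of $\theta(i)w_i$. We get

$$2\operatorname{Cov}_{p_m}(\theta,\psi)=\langle y_m,x_m\rangle+O(\tau d^2),\qquad \|y_m\|^2=O\big(P_j(\theta^2)\big)=O(H^2+\tau^2d).$$

The sequences $d^3$, $\tau d^2$ and $\tau^2d$ are summable, and $d/\tau\le m_0^{-0.1}$. Let $y=(y_m)$, extended by zero outside $(m_1,m_2]$. By (9) and (11), the sum in the lemma is at most $\langle y,X\rangle+o(1)$, and $\|y\|^2=O(\log n)$.

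The last bound does not involve $\sigma$. So either the event on which we have been working is empty, or $y$ satisfies this bound and Lemma 3.4(c) applies. In both cases the lemma follows. □

**Theorem 5.3.** *Fix $K$, $\lambda<1$, $s>0$ and $\zeta>0$. There is $\eta>0$ such that the following holds for every $K$-balanced $A$ with $\lambda_2\le\lambda$ and $n$ large. For almost all orders, every $\eta$-static proposal $q$ satisfies*

$$\mathbb E_q[Z_q^{1+s}]\ge n^{\chi(s)-\zeta}\qquad\text{and}\qquad\pi\big(Z_q\ge n^{\beta-\zeta}\big)=1-o(1).$$

*Proof.* We run the argument both for the given $s$ and for $s=0$. Fix a typical order. On the event in Lemma 3.4(b),

$$\sum_{m>m_0}\frac1m\cdot m\|x_m\|^2=O(\log n).$$

By averaging, there is a fixed $m_1\in(m_0,n^{2\eta}]$ for which the $\nu$-expectation of $m_1\|x_{m_1}\|^2$ on that event is $O(1)$. Let $m_2=\lfloor n^{1-\eta}\rfloor$.

Define $q'$ by $q_m'=q_m\mathrm e^{\psi_m}/q_m(\mathrm e^{\psi_m})$ for $m_1<m\le m_2$, and by $q_m'=q_m$ otherwise. This is a proposal, because $\psi_m$ is known at step $m$. By Lemmas 5.1 and 5.2, with $\nu$-probability $1-o(1)$, either $Z_q>n^\alpha$ or

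$$\frac{q'(\sigma)}{q(\sigma)}\ge n^{(1-3\eta)(\alpha+\rho(s))-o(1)}\,\mathrm e^{-(1+s)\|X\|^2/2}.$$

On the other hand, (2) and Lemma 3.4(a) show that, with $\nu$-probability $1-o(1)$,

$$q'(\sigma)\le\nu(\sigma)\ln n\le n^{\rho(s)+o(1)}\,\mathrm e^{-s\|X\|^2/2}\,\pi(\sigma).$$

In either case, therefore,

$$Z_q\ge n^{\alpha-3\eta(\alpha+\rho(s))-o(1)}\,\mathrm e^{-\|X\|^2/2}\tag{12}$$

on an event $\mathcal E$ with $\nu(\mathcal E)=1-o(1)$.

For $s=0$ we have $\nu=\pi$, and (12) with Lemma 3.4(b) gives $Z_q\ge n^{\beta-3\eta\alpha-o(1)}$ with probability $1-o(1)$.

For $s>0$, raise (12) to the power $s$ and integrate over $\mathcal E$:

$$\mathbb E_\pi[Z_q^s]\ge n^{s\alpha-3s\eta(\alpha+\rho(s))-o(1)}\,W\,\nu(\mathcal E)\ge n^{\chi(s)-3s\eta(\alpha+\rho(s))-o(1)}.$$

Since $\alpha+\rho(s)\le(1+s)K/2$, a small $\eta$ gives both claims. □

### 5.3. The Number of Samples

Theorems 4.2 and 5.3 have matching exponents. For $s=1$, they identify the optimal critical ratio as $n^{\chi(1)+o(1)}$. They also locate the point at which the sample mean becomes accurate.

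**Corollary 5.4.** *Fix $K$, $\lambda<1$ and $\zeta>0$. There is $\eta>0$ such that, for every $K$-balanced $A$ with $\lambda_2\le\lambda$ and almost all orders:*

*(a) For every $\eta$-static proposal, with probability $1-o(1)$, the mean of the first $N$ samples is below $\frac12\operatorname{per}A$ simultaneously for all $N\le n^{\beta-\zeta}$.*

*(b) For NIS with $U_{\mathrm E}$ or $U_{\mathrm N}$, the mean of $\lceil n^{\beta+\zeta}\rceil$ samples is $(1+o(1))\operatorname{per}A$ with probability $1-o(1)$.*

*Proof.* Write $Z=Z_q$. For (a), let $t=n^{\beta-\zeta/2}$. Since $\mathbb E_qZ=1$, the probability that any of the samples has $Z\ge t$ is at most $n^{-\zeta/2}$. By Theorem 5.3, $\mathbb E_q[Z\mathbf 1_{Z<t}]=\pi(Z<t)=o(1)$. By the maximal inequality for averages of i.i.d. nonnegative variables, the running mean of the truncated samples reaches $1/2$ with probability $o(1)$.

For (b), let $t=n^{\beta+\zeta/2}$. By Theorem 4.2(b), $Z\mathbf 1_{Z>t}$ has mean $o(1)$. The remaining part $Z\mathbf 1_{Z\le t}$ has mean $1-o(1)$ and variance at most $t$. Apply the inequalities of Markov and Chebyshev. □

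Part (a) holds for all $N$ at once, so no stopping rule for the sample mean can avoid it. The moment bounds also give a guarantee for every accuracy.

**Corollary 5.5.** *Fix $K$, $s\in(0,1]$ and $\zeta>0$. For $K$-balanced $A$, NIS with $U_{\mathrm E}$ and a fresh random order for each sample gives an $(\epsilon,\delta)$-approximation from $O\big(n^{(1+s)\beta+\zeta}\epsilon^{-1-1/s}\log\delta^{-1}\big)$ samples.*

*Proof.* For independent centered variables, $\mathbb E|\sum_iV_i|^{1+s}\le2\sum_i\mathbb E|V_i|^{1+s}$ (von Bahr & Esseen, 1965). The mean of $N$ samples thus has relative error above $\epsilon$ with probability $O(\mathbb E[Z_p^{1+s}]N^{-s}\epsilon^{-1-s})$. Use Theorem 4.2(a) and $\chi(s)\le s(1+s)\beta$, and take a median of means. □

## 6. Relation to Previous Work

We compare our results with earlier analyses and state which methods they leave out.

### 6.1. Nesting Bounds

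Huber (2006) showed that rejection sampling needs $O(n^{1/(2\gamma)-1/2})$ trials per accepted draw on regular binary matrices of density $\gamma$. Harviainen & Koivisto (2024) transferred such bounds to the critical ratio of NIS. They also asked for a tighter analysis of the naive bound, whose proposal goes back to Smith & Dawkins (2001) and Chen & Liu (2007). In our setting, Corollary 5.4 shows that the naive proposal has the optimal sample-size exponent, although its upper bound is exponentially loose.

### 6.2. Sample Sizes in Importance Sampling

Chatterjee & Diaconis (2018) showed that the typical log-weight under the target determines the sample size when it is concentrated. The proof of Corollary 5.4 follows their truncation argument.

Alimohammadi et al. (2023) proved polynomial upper bounds for a Sinkhorn-weighted sampler with pruning and a random order, on graphs of minimum degree at least $(1/2+c)n$. Diaconis & Kolesnik (2021) obtained sharp sample sizes for specific samplers on particular graph families. Bezáková et al. (2012) gave exponential lower bounds for a specific sampler of binary contingency tables. We know of no earlier lower bound that is tight on each dense instance and holds for every choice of static weights.

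Several of our tools are classical. Revealing a matching in random order comes from entropy proofs of Brègman's theorem (Radhakrishnan, 1997). Lemma 3.3 is a discrete analogue of the Cameron–Martin formula for quadratic functionals. The use of two independent copies and of Hellinger affinities is standard.

### 6.3. Other Estimators

Our lower bound concerns a method and does not make these permanents hard. For balanced matrices with a spectral gap, a determinant approximates the permanent within a factor $1+o(1)$ (McCullagh, 2014; Divoux & Wang, 2026). Markov chain methods now give an $\widetilde O(n^3)$-time approximation scheme at fixed accuracy (Chen et al., 2026).

Samplers that rebalance or pass messages after each choice are not static (Beichl & Sullivan, 1999; Elbek et al., 2026; Chen & Liu, 2026). Samplers that choose columns adaptively (Kuck et al., 2019) also lie outside our results.

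## 7. Examples

Let $A$ be a regular binary matrix of density $\gamma$, multiplied by $1/\gamma$, with $\gamma$ and $1-\lambda_2$ bounded away from zero. Then $\alpha=1/(2\gamma)-1/2$. Since $h(k)=k+\frac12\ln k+O(1)$, we have $U_{\mathrm E}(A)=\Theta(n!\,n^\alpha)$.

Comparing Theorem 4.2(b) with Theorem 5.3 for $q=p$ gives $\operatorname{per}A=n!\,n^{o(1)}$. Rejection sampling with $U_{\mathrm E}$ therefore uses $n^{\alpha+o(1)}\epsilon^{-2}\log\delta^{-1}$ samples. For almost all orders, (1) becomes

$$n^{o(1)}\big(n^{\chi(1)}\epsilon^{-2}+n^\alpha\epsilon^{-1}\big)\log\delta^{-1}.$$

Table 1 lists the exponents for three families.

*Table 1.* Exponents of $n$ for rejection sampling ($\alpha$), the optimal static critical ratio ($\chi(1)$) and the optimal static sample size ($\beta$).

| Family | $\alpha$ | $\chi(1)$ | $\beta$ |
|---|---|---|---|
| Inner product, $n\to\infty$ | $1/2$ | $0$ | $0$ |
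| Three forbidden blocks | $1/4$ | $(3-\sqrt7)/4\approx0.089$ | $1/16$ |
| $k$ linked blocks, $r\to\infty$ | $(k-1)/2$ | $(k-1)/2$ | $(k-1)/2$ |

*Inner product.* Index the rows and columns by the nonzero vectors of $\mathbb F_2^t$, and let each entry be their inner product. Then $\lambda_k^2=1/(n+1)$ for all $k\ge2$. The bound (1) charges $n^{1/2+o(1)}$ samples at fixed accuracy, although $n^{o(1)}$ suffice.

*Three forbidden blocks.* Place three equal zero blocks on the diagonal and ones elsewhere. Then $\lambda_2=\lambda_3=1/2$, and the later singular values vanish. All three exponents differ.

*Linked blocks.* This family shows that the worst-case exponent of rejection sampling cannot be improved by a static proposal.

**Corollary 7.1.** *For every integer $k\ge2$ and $\zeta>0$, there are $\eta>0$ and arbitrarily large regular binary matrices of density $1/k$ with the following property. For almost all orders, every $\eta$-static proposal has critical ratio at least $n^{(k-1)/2-\zeta}$ and needs that many samples in the sense of Corollary 5.4(a). Rejection sampling needs only $O(n^{(k-1)/2})$ samples for fixed $\epsilon$ and $\delta$.*

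*Proof.* Start with $k$ diagonal all-ones blocks of size $r\ge2$. In the first row of each block, move the one in the first column of that block to the first column of the cyclically next block. The result is an $r$-regular binary matrix whose bipartite graph is connected, so $\lambda_2<1$.

The change has operator norm at most $2$. By Weyl's inequality, $\lambda_2,\dots,\lambda_k\ge1-2/r$, and so

$$\chi(1)\ge\beta\ge\frac{k-1}2\Big(1-\frac2r\Big)^4.$$

Fix $r$ so large that the right side exceeds $(k-1)/2-\zeta/2$. Replace each entry by a constant square block of size $n/(kr)$. This preserves the nonzero $\lambda_i$. Apply Theorem 5.3 and Corollary 5.4(a) with $\zeta/2$. □

## 8. Concluding Remarks

For balanced matrices with a spectral gap and almost all column orders, the extended Huber bound gives an optimal static proposal, up to factors $n^{o(1)}$, for every fixed moment and for the sample size. A polynomial gain over (1) can come from stopping earlier, but the exponent cannot go below $\beta$. Going further requires a sampler that reacts to its earlier choices or selects its column order.

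Three questions remain. We do not know the optimal exponent when the column order is tailored to the matrix. For the naive bound, we have determined the sample size but have only a lower bound for the critical ratio. Finally, our estimates are asymptotic, and Corollary 5.5 would need explicit constants to serve as a practical stopping rule.
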